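# Team Optimal Control with Mean-Field Sharing Beyond Identical Control Laws: A Second-Order Separation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon teams of $n$ finite-state subsystems in which every controller observes its local state and the mean-field. The transition probabilities are smooth and positive, and the cost is a smooth, possibly nonconvex, function of the empirical distribution. The known dynamic program for such teams requires identical control laws that ignore the local past. We remove both restrictions. We first show that randomized identical laws are within $O(1/n)$ of the centralized optimum. When the infinite-population problem has a unique nondegenerate minimizer, we then determine the $1/n$ term of the optimal cost over *all* decentralized strategies. It is the value of a regression problem for a single subsystem. It is attained by a bounded number of roles and a correction based on a linear estimator, and no other form of signaling does better. The result extends to linear observations of the mean-field with Gaussian noise of order $n^{-1/2}$. An example shows that each of the two restrictions can multiply the loss by an arbitrarily large factor.

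## I. Introduction

### A. Motivation

Teams with non-classical information structures are hard because an action both controls the system and informs the other controllers [2]. Arabneydi and Mahajan [1] found a tractable case. If the mean-field is shared, and all controllers apply the same function of the mean-field history and the current local state, then the mean-field is an information state. They also showed that identical laws can be suboptimal. This leaves open what the team can achieve when controllers may differ, remember their past, and signal through the mean-field.

For linear quadratic teams, mean-field sharing attains the centralized optimum [4]. For nonlinear models, identical laws are asymptotically optimal [6], [7], and general finite-state error bounds are of order $n^{-1/2}$ [5], [8], [9]. These results do not distinguish among decentralized information structures, because that accuracy is attained without sharing anything.

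Finer results concern other questions. Jackson and Lacker [10] compare centralized and distributed controls of diffusions under convexity. Cardaliaguet et al. [11] obtain the rate $1/n$ for centralized control of diffusions where the limiting value function is smooth. Gast, Latella and Massink [13] compute $1/n$ corrections for a fixed policy. Closest to our approach, Palmer [12] describes fluctuations by a linear quadratic Gaussian problem for a centralized planner with partial observations. We know of no previous computation of the $1/n$ term for the unrestricted mean-field sharing team.

### B. Notation

Upper-case letters denote random variables, $x_{1:t}=(x_1,\dots,x_t)$, and $\delta_x$ is a unit vector. Distributions are row vectors. For a vector $m$ and a function $f$, write $mf=\sum_a m(a)f(a)$. For $m\in\mathbb R^{\mathcal X\times\mathcal U}$, its marginal on $\mathcal X$ is $\bar m$. We write $(z\otimes\pi)(x,u)=z(x)\pi(u|x)$. Constants $C$ may depend on the model and the horizon, but not on $n$.

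### C. Problem Formulation

*1) System dynamics.* Subsystem $i\in\{1,\dots,n\}$ has state $X^i_t\in\mathcal X$ and action $U^i_t\in\mathcal U$ at times $t=1,\dots,T$. Both sets are finite, and $|\mathcal X|\ge2$. Define
$$M_t=\frac1n\sum_i\delta_{(X^i_t,U^i_t)},\qquad Z_t=\bar M_t .$$
The initial states are i.i.d. with law $P_X$. Given the past, the next states are independent, and $X^i_{t+1}$ has law $P_t(\cdot|X^i_t,U^i_t,Z_t)$.

*2) Information structure.* The controllers randomize independently, with
$$U^i_t\sim g^i_t(\cdot\,|\,Z_{1:t},X^i_{1:t},U^i_{1:t-1}).$$
We consider four classes of strategies.

| | Local data is $X^i_t$ only | Local recall |
|---|---|---|
| Identical laws | $\mathrm i$ | $\mathrm{ir}$ |
| Arbitrary laws | $\mathrm a$ | $\mathrm{ar}$ |

Class $\mathrm i$ is the randomized version of the problem solved in [1]. Class $\mathrm{ar}$ is unrestricted. Common randomness does not help in any class, since one can condition on its best realization. As a benchmark, class $\mathrm c$ consists of the centralized strategies, which use all states and past actions.

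*3) Cost structure.* The cost of a strategy $g$ is $J(g)=\mathbb E\sum_{t=1}^T\ell_t(M_t)$. The following assumption holds throughout.

**Assumption 1.** The functions $\ell_t$ and $z\mapsto P_t(y|x,u,z)$ are $C^3$. All values of $P_X$ and $P_t$ are at least some $p>0$.

*4) Optimization problem.*

**Problem 1.** For each class $\mathsf s$, find $J_n^{\mathsf s}=\inf_{g\in\mathsf s}J(g)$ up to $o(1/n)$, and find strategies that attain this accuracy.

### D. Salient Features of the Model

Let $F_t(m)=\sum_{x,u}m(x,u)P_t(\cdot|x,u,\bar m)$. The infinite-population value is
$$J_\infty=\min\Big\{\sum_t\ell_t(m_t):\ \bar m_1=P_X,\ \bar m_{t+1}=F_t(m_t)\Big\}.\tag{1}$$

Under Assumption 1 alone, neither (1) nor a team without sharing is accurate beyond order $n^{-1/2}$.

*Example.* Take $T=1$, $\mathcal X=\mathcal U=\{-1,1\}$ and uniform initial states. Let the cost be minus the product of the average state and the average action. Then $J_\infty=0$, and without sharing the cost is at least $-1/n$. With sharing, all controllers can play the sign of the average state. The cost is then asymptotic to $-\sqrt{2/(\pi n)}$.

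The main difficulty of Problem 1 is the lower bound. A strategy may depend on $Z_{1:t}$ in any way, for example through the parities of the counts. Its dependence on the local past may also change with what has been observed. Hence one cannot linearize the strategies.

### E. Contributions

1. Under Assumption 1, the randomized dynamic program of [1] is within $O(1/n)$ of the centralized optimum (Theorem 1).
2. If (1) also has a unique nondegenerate minimizer (Assumption 2), we solve Problem 1 for all four classes (Theorem 2).
3. Under both assumptions, a number of roles independent of $n$ suffices. The $1/n$ gap to centralized control is positive exactly when the minimizer of (1) randomizes (Corollaries 1 and 2).
4. Under both assumptions, the solution extends to linear observations of the mean-field with Gaussian noise of order $n^{-1/2}$. This includes teams that share nothing (Theorem 3).

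## II. Main Results

We first identify the order at which the classes can differ.

**Theorem 1.** *Under Assumption 1,*
$$J_n^{\mathrm c}\le J_n^{\mathrm{ar}}\le J_n^{\mathrm i}\le J_n^{\mathrm c}+C/n .$$

*Proof outline.* We couple the team to an optimal centralized system so that it inherits that system's fluctuations. The two systems differ by order $n^{-1/2}$. Conditionally on the centralized path, however, their mean difference is only $O(1/n)$. See Appendix A. ∎

We find the coefficient of $1/n$ in three steps. Step 1 converts the cost into a sum of squared tracking errors. Step 2 bounds these errors from below for every strategy. Step 3 attains the bound.

### A. Step 1: An Equivalent Tracking Problem

Let $m^*_{1:T}$ minimize (1). Write $m_t^*=z_t^*\otimes\pi_t^*$ and $P_t^*=P_t(\cdot|\cdot,\cdot,z_t^*)$. Call $(x,u)$ *active* at time $t$ if $m_t^*(x,u)>0$.

Starting from $\lambda_{T+1}=0$, define
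$$H_t(m)=\ell_t(m)+F_t(m)\lambda_{t+1},\qquad \nabla H_t(m_t^*)(x,u)=\lambda_t(x)+c_t(x,u),$$
where $\min_u c_t(x,u)=0$. Let $\mathcal E_t$ be the space of zero-sum vectors supported on active pairs, and let $\mathcal E_t^0=\{\xi\in\mathcal E_t:\bar\xi=0\}$. Let $A_t$ be the derivative of $F_t$ at $m_t^*$. Starting from $S_{T+1}=0$, define quadratic forms on zero-sum vectors by the Riccati recursion
$$Q_t(\xi)=\tfrac12\nabla^2H_t(m_t^*)[\xi,\xi]+S_{t+1}(\xi A_t),\qquad S_t(\zeta)=\min_{\xi\in\mathcal E_t,\ \bar\xi=\zeta}Q_t(\xi).$$

**Assumption 2.** The minimizer of (1) is unique. For each $t$, $c_t(x,u)=0$ exactly at the active pairs, and $Q_t$ is positive definite on $\mathcal E_t^0$.

The last two conditions are strict complementarity and the usual second-order sufficient condition. Convexity is not required. Assumption 2 is in force from here on, except in Appendix A.

The minimum defining $S_t(\zeta)$ is attained at $\zeta L_t$ for a linear map $L_t$, and
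$$Q_t(\xi)=S_t(\bar\xi)+Q_t(\xi-\bar\xi L_t),\qquad \xi\in\mathcal E_t.\tag{2}$$
Put $\zeta K_t=\zeta L_t-\zeta\otimes\pi_t^*$. For active pairs put
$$v_t(x,u)=\delta_{(x,u)}-\delta_x\otimes\pi_t^*,$$
and put $v_t(x,u)=0$ otherwise. Both $K_t$ and $v_t$ take values in $\mathcal E_t^0$. The *tracking error* is
$$e_t=M_tv_t-(Z_t-z_t^*)K_t .$$
Finally, for a single subsystem driven by $P^*$ and $\pi^*$, let
$$\kappa_0=\mathbb E\,S_1(\delta_{X_1}-P_X)+\sum_{t<T}\mathbb E\,S_{t+1}\big(\delta_{X_{t+1}}-P_t^*(\cdot|X_t,U_t)\big).$$

**Lemma 1.** *Let $g_n$ be any sequence of strategies, possibly centralized.*

*(a) If $J(g_n)\le J_\infty+O(1/n)$, then $M_t\to m_t^*$ in probability for all $t$. Moreover, for every $h>0$,*
$$\liminf_n n(J(g_n)-J_\infty)\ge\kappa_0+\liminf_n\sum_t\mathbb E\min\{nQ_t(e_t),h\}.$$

*(b) If $g_n$ uses only active pairs and each $\sqrt n\,e_t$ is bounded in $L^4$, then*
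$$n(J(g_n)-J_\infty)=\kappa_0+\sum_t\mathbb E\,nQ_t(e_t)+o(1).$$

The proof is in Appendix B.

### B. Step 2: A Single-Subsystem Problem and a Lower Bound

A *design* $\mathsf D$ consists of a random *role* $\theta$ with finitely many values, and a local policy $\sigma^\theta_t(u_t|x_{1:t},u_{1:t-1})$ for each role. It drives a single subsystem with kernels $P_t^*$, starting from $X_1\sim P_X$ independent of $\theta$. The design is *admissible* if $(X_t,U_t)\sim m_t^*$ for every $t$.

A design of class $\mathrm i$ or $\mathrm{ir}$ has one role. In a design of class $\mathrm i$ or $\mathrm a$, the policies depend on $x_t$ only. Define
$$k_t(\mathsf D)=\min_{a_{t,1},\dots,a_{t,t},\,b_t}\ \mathbb E\,Q_t\Big(v_t(X_t,U_t)-\sum_{s\le t}a_{t,s}(X_s)-b_t(\theta)\Big),\tag{3}$$
where the functions $a_{t,s}$ and $b_t$ take values in $\mathcal E_t^0$.

**Problem 2.** Find $\kappa^{\mathsf s}=\min\sum_t k_t(\mathsf D)$ over the admissible designs of class $\mathsf s$.

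Population totals of the terms $a_{t,s}(X_s)$ are revealed by the shared mean-fields. Totals of $b_t(\theta)$ are known in advance. Thus (3) measures the part of an action that additive public statistics cannot explain.

Let $\Phi=(\delta_{(X_t,U_t)})_{t\le T}$ and $\Gamma=\mathbb E\operatorname{Cov}(\Phi|\theta)$. Consider a centered Gaussian vector with covariance $\Gamma$. By least squares, $k_t$ is the mean value of $Q_t$ at the error in estimating the $v_t$-component of this vector from its state components up to time $t$.

Given $\theta$, every state sequence has probability at least $p^T$. Hence the covariance of the state components is uniformly positive definite, once one state is omitted at each time. It follows that $k_t$ is a continuous function of $\Gamma$.

The pairs $(\mathbb E\Phi,\Gamma)$ of one-role designs form a compact set. Allowing several roles gives its convex hull. Since $\pi^*$ is admissible, the minimum in Problem 2 is attained.

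To compare an arbitrary strategy with a design, we freeze the common information, as in [3]. For $z=z_{1:T}$, let $\mathbb P^z$ be the law of $n$ *independent* subsystems with kernels $P_t(\cdot|\cdot,\cdot,z_t)$ and policies $g^i_t(\cdot|z_{1:t},\cdot)$. Put
$$\nu_t(z)=\mathbb E^zZ_t,\qquad \mu_t(z)=\mathbb E^zM_t,\qquad \Gamma(z)=\frac1n\sum_i\operatorname{Cov}^z(\Phi^i).$$
Here $\nu_t$ depends only on $z_{1:t-1}$, and $\mu_t$ only on $z_{1:t}$.

**Lemma 2.** *(a) Fix $\beta>0$ and $t$. Suppose that $\sqrt n|z_s-\nu_s(z)|\le\beta$ for $s\le t$. Consider the conditional law of*
$$\sqrt n\,\big(M_t-\mu_t(z),\ Z_{t+1}-\nu_{t+1}(z)\big)\quad\text{given }Z_{1:t}=z_{1:t},$$
*omitting the second entry if $t=T$. Compare it with the corresponding law for a centered Gaussian vector with covariance $\Gamma(z)$, conditioned on its state components being $\sqrt n(z_s-\nu_s(z))$ for $s\le t$. Their bounded-Lipschitz distance tends to zero, uniformly in $z$ and in the strategy of class $\mathrm{ar}$.*

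*(b) The variables $\sqrt n(Z_t-\nu_t(Z))$ and $\sqrt n(M_t-\mu_t(Z))$ are tight, uniformly over these strategies.*

The proof, in Appendix C, is a local limit argument. It needs no continuity of the strategy in $z$.

**Lemma 3.** *For $\mathsf s\in\{\mathrm i,\mathrm{ir},\mathrm a,\mathrm{ar}\}$, we have $\liminf_n n(J_n^{\mathsf s}-J_\infty)\ge\kappa_0+\kappa^{\mathsf s}$.*

*Proof.* It suffices to consider strategies with $J(g_n)\le J_\infty+O(1/n)$. By Lemmas 1(a) and 2(b), $Z_t\to z_t^*$ and $\mu_t(Z)\to m_t^*$ in probability.

Regard the frozen policies as a design of class $\mathsf s$, with one role for each controller if the laws are arbitrary. Replacing the frozen kernels by $P^*$ changes $\mathbb E\Phi$ and $\Gamma$ by $o(1)$, in probability. These designs are therefore asymptotically admissible. Compactness and continuity give
$$\sum_tk_t(\Gamma(Z))\ge\kappa^{\mathsf s}-o(1)\quad\text{in probability}.\tag{4}$$

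Next, $\sqrt n\,e_t$ equals $\sqrt n(M_t-\mu_t(Z))v_t$ plus a function of $Z_{1:t}$. For a centered Gaussian vector $G$ in $\mathcal E_t^0$ and any shift $b\in\mathcal E_t^0$, Anderson's inequality [16] gives
$$\mathbb E\min\{Q_t(G+b),h\}\ge\mathbb E\min\{Q_t(G),h\}.$$
For fixed $h$, the test functions on the left are bounded and Lipschitz uniformly in $b$. Hence, on the event considered in Lemma 2(a),
$$\mathbb E\big[\min\{nQ_t(e_t),h\}\,\big|\,Z_{1:t}\big]\ge k_t(\Gamma(Z))-\epsilon(h)-o(1).$$
Here $\epsilon(h)\to0$ as $h\to\infty$, because the covariances are bounded.

Take expectations and sum over $t$. Let $n$, then $\beta$, then $h$ tend to infinity. Lemma 2(b), (4) and Lemma 1(a) give the claim. ∎

### C. Step 3: A Strategy That Attains the Bound

Fix an admissible design and minimizers $a_{t,s}$ in (3). On histories of probability zero, let the policies choose active pairs. Assign roles to controllers in the proportions of the design, rounded to multiples of $1/n$. Let $p_t=n^{-0.4/2^t}$ for $t\ge0$.

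From $Z_{1:t}$, every controller can compute the frozen mean $\nu_s$ for $s\le t$, using the control laws applied so far. It can also compute the value $\mu_t^0$ that the frozen mean $\mu_t$ would take if all controllers followed their roles at time $t$. Define
$$\Delta_t=(Z_t-z_t^*)K_t-(1-p_t)\mu_t^0v_t-\sum_{s\le t}(Z_s-\nu_s)a_{t,s}\ \in\ \mathcal E_t^0.\tag{5}$$

With probability $1-p_t$, a controller follows its role. With probability $p_t$, a controller in state $x$ draws its action from
$$\pi_t^*(u|x)+\frac{\Delta_t(x,u)}{p_t\,\nu_t(x)}.\tag{6}$$
If (6) is not a probability distribution for every $x$, then $\pi_t^*$ is used in its place. This strategy belongs to the class of the design.

**Lemma 4.** *The strategy (5)–(6) satisfies $n(J(g_n)-J_\infty)\to\kappa_0+\sum_tk_t(\mathsf D)$.*

The proof is in Appendix D. The three steps give the main result.

**Theorem 2.** *Under Assumptions 1 and 2,*
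$$J_n^{\mathrm c}=J_\infty+\frac{\kappa_0}{n}+o(1/n),$$
*and for each $\mathsf s\in\{\mathrm i,\mathrm{ir},\mathrm a,\mathrm{ar}\}$,*
$$J_n^{\mathsf s}=J_n^{\mathrm c}+\frac{\kappa^{\mathsf s}}{n}+o(1/n).$$
*The strategy (5)–(6), built from a solution of Problem 2, is optimal in its class up to $o(1/n)$.*

*Proof.* Lemma 1(a) gives the centralized lower bound. For the upper bound, a centralized controller rounds $m_t^*+(Z_t-z_t^*)L_t$ to a feasible empirical distribution on active pairs. If that vector has a negative entry, it uses arbitrary active pairs.

By Hoeffding's inequality and induction on $t$, the latter case has exponentially small probability. Otherwise $e_t=O(1/n)$. Thus Lemma 1(b) gives the first expansion. The other claims follow from Lemmas 3 and 4. ∎

**Corollary 1.** *In classes $\mathrm a$ and $\mathrm{ar}$, Problem 2 has a solution with deterministic local policies and at most $1+\sum_t\dim\mathcal E_t^0$ roles.*

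*Proof.* Write each policy of an optimal design as a mixture of deterministic policies of the same class that use only active pairs. Let the role record the chosen policy. This preserves admissibility and cannot increase (3).

Now fix the minimizing functions in (3). The objective is then linear in the weights of the roles. By induction on $t$, admissibility is equivalent to $\mathbb E\,v_t(X_t,U_t)=0$ for all $t$. Including normalization, there are $1+\sum_t\dim\mathcal E_t^0$ linear equations. Take a basic optimal solution of this linear program. ∎

Tsitsiklis [15] obtained a bound of this type in decentralized detection.

**Corollary 2.** *We have $\kappa^{\mathrm i}=\sum_t\mathbb E\,Q_t(v_t(X_t,U_t))$ with $(X_t,U_t)\sim m_t^*$. If $\pi^*$ is deterministic, all four constants $\kappa^{\mathsf s}$ vanish. Otherwise, all four are positive.*

*Proof.* The only admissible design of class $\mathrm i$ is $\pi^*$. Under it, $v_t(X_t,U_t)$ has mean zero given $X_{1:t}$, which proves the formula. If $\pi^*$ is deterministic, then $v_t=0$.

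Conversely, suppose that $\kappa^{\mathrm{ar}}=0$, and take a solution with deterministic policies. Fix a role and a history up to time $t-1$ that have positive probability. Let $\gamma(x)$ be the action then taken at $X_t=x$. Every state has positive conditional probability, so the vanishing of (3) implies
$$v_t(x,\gamma(x))-v_t(x',\gamma(x'))=a_{t,t}(x)-a_{t,t}(x'),\qquad x\ne x'.$$
The coordinates indexed by $\{x\}\times\mathcal U$ determine $\gamma(x)$, independently of the role and the history. Hence $\pi_t^*$ is deterministic. Since $\kappa^{\mathrm{ar}}$ is the smallest of the four constants, the claim follows. ∎

**Remark 1.** Theorem 2 separates the team problem into three parts. The Riccati recursion gives the feedback gains. Problem 2 selects the local policies. A linear estimator uses the shared history. Controllers may signal through their choice of local policy, but at this order signaling acts only through the covariance $\Gamma$.

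**Remark 2.** Problem 2 does not involve $n$. Its size can grow exponentially with $T$, or faster if all deterministic policies are enumerated. We make no claim of efficiency in $T$.

## III. Generalization to Partially Observed Mean-Field Sharing

Suppose now that the controllers observe $Y_{1:t}$ in place of $Z_{1:t}$, where
$$Y_t=Z_tB_t+n^{-1/2}N_t .$$
The $B_t$ are fixed real matrices. The $N_t$ are standard Gaussian vectors, independent of each other and of the other primitive variables. The choice $B_t=0$ describes a team without sharing. Let $\tilde J_n^{\mathsf s}$ be the optimal costs of the four classes.

A new effect appears. An unobserved fluctuation of $Z_s$ changes the transition probabilities, and the aggregate response to that change depends on the local policies. For an admissible design, define the score
$$\chi_s=\nabla_z\log P_s(X_{s+1}|X_s,U_s,z)\big|_{z=z_s^*}.$$
Let $G^0$ be the centered Gaussian family, indexed by functions of the local path, with covariance $\mathbb E\operatorname{Cov}(f,f'|\theta)$. Define
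$$G(f)=G^0(f)+\sum_{s<T}\zeta_s\cdot\mathbb E[f\chi_s],\qquad \zeta_s=G(\delta_{X_s}),\tag{7}$$
acting coordinatewise on vector-valued functions. This is a recursion, because the score at time $s$ does not contribute to $\zeta_r$ for $r\le s$. Put
$$\varepsilon_t=G(v_t(X_t,U_t))-\zeta_tK_t,\qquad \hat Y_t=\zeta_tB_t+N_t,$$
where the $N_t$ are independent of $G^0$. Finally, put
$$\tilde k_t(\mathsf D)=\mathbb E\,Q_t\big(\varepsilon_t-\mathbb E[\varepsilon_t|\hat Y_{1:t}]\big).$$

**Theorem 3.** *Under Assumptions 1 and 2, for each of the four classes,*
$$\tilde J_n^{\mathsf s}=J_n^{\mathrm c}+\frac1n\min_{\mathsf D}\sum_t\tilde k_t(\mathsf D)+o(1/n),$$
*where the minimum is over the admissible designs of class $\mathsf s$.*

The proof is in Appendix E.

## IV. An Example

Consider devices in a demand-response program, with $T=2$ and $\mathcal X=\mathcal U=\{0,1\}$. State $1$ means that a device is available, and action $1$ switches it on. Availability is an uncontrolled Markov chain with $q_{ij}=\mathbb P(X_1=i,X_2=j)>0$. The costs are
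$$\ell_1(m)=m(0,1)+m(1,1),\qquad \ell_2(m)=(m(1,1)-q_{11})^2+m(0,1).$$
Let $z=q_{01}+q_{11}$ and $r=q_{11}/z$. The minimizer of (1) switches on a fraction $r$ of the available devices at time $2$. Assumptions 1 and 2 hold, with $J_\infty=\kappa_0=0$ and $Q_2(\xi)=\xi(1,1)^2$. The $(1,1)$-coordinate of $v_2$ is $X_2(U_2-r)$.

*Identical laws without recall.* Corollary 2 gives $\kappa^{\mathrm i}=zr(1-r)$.

*Arbitrary laws without recall.* By Corollary 1, we may take $U_2=X_2\gamma(\theta)$ with $\gamma\in\{0,1\}$ and $\mathbb E\gamma=r$. The residual in (3) is $(X_2-z)(\gamma-r)$, since this variable is orthogonal to all functions of the role and to all functions of the states. Therefore
$$\kappa^{\mathrm a}=(1-z)\,zr(1-r).$$

*Identical laws with recall.* The policy $U_2=X_1X_2$ is admissible. Use $X_1-rX_2$ as the predictor in (3). The residual is nonzero only when $(X_1,X_2)=(1,0)$, so
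$$\kappa^{\mathrm{ar}}\le\kappa^{\mathrm{ir}}\le q_{10}.$$

As $z\to1$, the ratio $\kappa^{\mathrm i}/\kappa^{\mathrm a}=1/(1-z)$ is unbounded. Now take $q_{00}=q_{01}=1/4$, $q_{10}=\epsilon$ and $q_{11}=1/2-\epsilon$. As $\epsilon\to0$,
$$\kappa^{\mathrm i}\to\tfrac16,\qquad \kappa^{\mathrm a}\to\tfrac1{24},\qquad \kappa^{\mathrm{ar}}\le\kappa^{\mathrm{ir}}\le\epsilon .$$

Thus recall can reduce the loss by an arbitrarily large factor relative to every strategy without recall. The past state serves as a private random bit whose population total is public. This contrasts with control sharing, where past local states can be discarded without loss [14].

## V. Conclusion

For smooth models with positive transition probabilities, randomized identical laws with mean-field sharing come within $O(1/n)$ of centralized control. Under nondegeneracy, the best coefficient of $1/n$ over all decentralized strategies is the value of a single-subsystem regression problem. Two questions remain open.

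### A. Infinite Horizon

Our constants depend on $T$. We have not shown that the limits in $n$ and $T$ can be exchanged.

### B. Degenerate Minimizers

Theorem 1 holds without Assumption 2, but in that case we do not identify the coefficient of $1/n$.

## Appendix A: Proof of Theorem 1

Only the last inequality needs proof.

*The coupling.* Run an optimal centralized system, with empirical distributions $(Z_t,M_t)$. Let $\mathcal V$ be the $\sigma$-field of its entire path. Write $M_t=Z_t\otimes\pi_t$. Construct a second system $(Z'_t,M'_t)$ from the same initial states, as follows.

At time $t$, its controllers draw their actions independently from $\pi_t$. Suppose that a state-action pair holds $k$ subsystems of the first system and $k'$ of the second. Match $\min(k,k')$ subsystems of each, chosen uniformly at random. Couple the transitions of matched subsystems maximally. Let the unmatched subsystems of the second system move independently.

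Let $\mathcal G_t$ be generated by both systems up to and including the actions at time $t$. Given $\mathcal G_t$, each system has the correct transition law. The second system is therefore a realization of the controlled Markov chain of [1], with randomized prescriptions $\pi_t$. These prescriptions use extra information about the past, which cannot improve on the dynamic program. Its cost is thus at least $J_n^{\mathrm i}$.

*The estimates.* Put $D_t=M'_t-M_t$. We claim that
$$\mathbb E|D_t|^2\le C/n,\qquad \mathbb E\,\big|\mathbb E[D_t|\mathcal V]\big|\le C/n.\tag{8}$$
Initially $\bar D_1=0$. Given $\mathcal V$ and $Z'_t$, the variable $D_t$ has mean $\bar D_t\otimes\pi_t$ and variance $O(1/n)$. So the two bounds for $\bar D_t$ imply those for $D_t$.

For the transition, let $w=Z_{t+1}-F_t(M_t)$ and $w'=Z'_{t+1}-F_t(M'_t)$. Then
$$\bar D_{t+1}=D_t\,\nabla F_t(M_t)+O(|D_t|^2)+w'-w .$$
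This propagates the first bound. Since $\nabla F_t(M_t)$ is $\mathcal V$-measurable, the second bound also propagates once we show that
$$\mathbb E\,\big|\mathbb E[w'-w\,|\,\mathcal G_t,\mathcal V]\big|\le C/n.\tag{9}$$

Fix a pair $(x,u)$. If $k=0$, it contributes nothing to (9), so assume $k\ge1$. Let $\epsilon_1,\dots,\epsilon_k$ be the centered next-state indicators of its subsystems in the first system.

Under maximal coupling, a matched partner takes a different next state with conditional probability at most $C|\bar D_t|/p$. Its centered indicator therefore has conditional mean $\epsilon_j+\eta_j$, where $|\eta_j|\le C|\bar D_t|$. Given $\mathcal G_t$, the $\eta_j$ are independent and centered. The contribution of $(x,u)$ to $n\,\mathbb E[w'-w|\mathcal G_t,\mathcal V]$ is
$$\frac{\min(k,k')}{k}\sum_{j=1}^k(\epsilon_j+\eta_j)-\sum_{j=1}^k\epsilon_j .$$
Given $\mathcal G_t$, its expected norm is at most
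$$C\Big(\frac{|k'-k|}{\sqrt k}+\sqrt n\,|\bar D_t|\Big).\tag{10}$$

Before the second system draws its actions, $k'$ is binomial with mean $kZ'_t(x)/Z_t(x)$. Hence $|k'-k|/\sqrt k$ has conditional mean at most
$$Z_t(x)^{-1/2}+\sqrt n\,|\bar D_t|/Z_t(x).$$
By positivity and Hoeffding's inequality, $Z_t(x)\ge p/2$ outside an event of exponentially small probability. On that event we use $|k'-k|\le n$. Thus (10) has bounded expectation. This proves (9) and hence (8).

*The cost.* By Taylor's formula and (8),
$$\mathbb E\ell_t(M'_t)-\mathbb E\ell_t(M_t)\le\mathbb E\big[\nabla\ell_t(M_t)\cdot\mathbb E[D_t|\mathcal V]\big]+C\,\mathbb E|D_t|^2\le C/n .$$
Summing over $t$ completes the proof. ∎

## Appendix B: Proof of Lemma 1

Define $V_t(z)=(z-z_t^*)\lambda_t+S_t(z-z_t^*)$, with $V_{T+1}=0$. Put
$$\rho=\sum_t\big[\ell_t(M_t)-\ell_t(m_t^*)+V_{t+1}(F_t(M_t))-V_t(Z_t)\big].$$
Let $w_0=Z_1-P_X$ and $w_t=Z_{t+1}-F_t(M_t)$. Given the past, each $w_t$ is an average of $n$ independent, bounded, centered vectors. Since $V_t$ is quadratic, telescoping gives
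$$J(g)-J_\infty=\mathbb E\rho+\frac1n\,\mathbb E\,\psi(M_{1:T}).\tag{11}$$
Here $\psi$ is a continuous function that does not depend on $n$, and $\psi(m^*_{1:T})=\kappa_0$.

Let $d_t=M_t-m_t^*$. Let $o_t$ be the mass that $M_t$ puts on inactive pairs. By the definition of $e_t$,
$$d_t=e_t+\bar d_tL_t+O(o_t).$$
Taylor's formula shows that the $t$-th term of $\rho$ equals
$$M_tc_t+Q_t(d_t)-S_t(\bar d_t)+O(|d_t|^3).$$
By (2), this is
$$M_tc_t+Q_t(e_t)+O(o_t|d_t|+|d_t|^3).$$

Put $R=\sum_t[M_tc_t+Q_t(e_t)]$. Write $\|\cdot\|$ for the maximum of the norm over time. Assumption 2 gives $\|o\|+\|e\|^2\le CR$. Also $|\bar d_{t+1}|\le C|d_t|+|w_t|$. Induction on $t$ yields $\|d\|^2\le C(R+\|w\|^2)$. Consequently
$$|\rho-R|\le C\|d\|\,(R+\|w\|^2).\tag{12}$$

Under the hypotheses of (b), $\|d\|\to0$ in probability, and the right side of (12) has expectation $O(n^{-3/2})$. Together with (11), this proves (b).

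For (a), fix a small $\epsilon>0$. Telescoping also gives
$$\rho=\sum_t\ell_t(M_t)-J_\infty+O(\|w\|).$$
By compactness and uniqueness of the minimizer, there is $\eta>0$ such that $\rho\ge\eta$ whenever $\|d\|>\epsilon$ and $\|w\|\le\eta$. The event $\|w\|>\eta$ has exponentially small probability, and $\rho$ is bounded. If $\|d\|\le\epsilon$, then (12) gives
$$\rho\ge(1-C\epsilon)R-C\epsilon\|w\|^2 .$$

Since $\mathbb E\|w\|^2\le C/n$, these bounds imply
$$\mathbb E\rho\ge\eta\,\mathbb P(\|d\|>\epsilon)-O(1/n).$$
By (11) and the hypothesis, $\mathbb P(\|d\|>\epsilon)\to0$. Hence $\mathbb E\psi(M_{1:T})\to\kappa_0$.

For $n\ge Th/\eta$, the same bounds give
$$n\,\mathbb E\rho\ge(1-C\epsilon)\,\mathbb E\min\{nR,Th\}-C\epsilon-o(1).$$
Finally, $\min\{nR,Th\}\ge\sum_t\min\{nQ_t(e_t),h\}$. Use (11) and let $\epsilon\to0$. ∎

## Appendix C: Proof of Lemma 2

Consider a joint path $(X_{1:t+1},U_{1:t})$ of the $n$ subsystems whose first $t$ mean-fields are $z_{1:t}$. Its probability is a product of transition and action probabilities, and the same product gives its probability under $\mathbb P^z$. The required conditional law is therefore $\mathbb P^z(\cdot\,|\,Z_{1:t}=z_{1:t})$.

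Let $W^i\in\{0,1\}^q$, with $q=t(|\mathcal X|-1)$, list the state indicators of subsystem $i$ up to time $t$, omitting one state at each time. The conditioning event has the form $\{\sum_iW^i=w\}$. Put
$$R^i=(\delta_{(X^i_t,U^i_t)},\delta_{X^i_{t+1}}).$$
Let $\varphi_i$ be the characteristic function of the centered pair $(W^i,R^i)$ under $\mathbb P^z$. Let $\hat R=n^{-1/2}\sum_i(R^i-\mathbb E^zR^i)$ and $\hat w=n^{-1/2}(w-\sum_i\mathbb E^zW^i)$.

For uniformity, it suffices to consider an arbitrary sequence of strategies and histories along which $\Gamma(z)$ and $\hat w$ converge. Fourier inversion gives
$$n^{q/2}\,\mathbb E^z\Big[e^{\mathrm i\,u\cdot\hat R};\ \sum_iW^i=w\Big]=\frac1{(2\pi)^q}\int_{|\alpha|_\infty\le\pi\sqrt n}e^{-\mathrm i\,\alpha\cdot\hat w}\prod_i\varphi_i\Big(\frac\alpha{\sqrt n},\frac u{\sqrt n}\Big)\,d\alpha.\tag{13}$$
The summands are bounded, so the product converges pointwise to the Gaussian characteristic function with the limiting covariance.

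We next dominate the integrand. Every state sequence has probability at least $p^t$, whatever the policy. The difference of two independent copies of $W^i$ therefore equals each unit vector with probability at least $p^{2t}$. Apply
$$1-\cos(a+b)\ge\tfrac12(1-\cos a)-(1-\cos b)$$
to the difference of two independent copies of $(W^i,R^i)$. On the domain of integration, this gives
$$\Big|\varphi_i\Big(\frac\alpha{\sqrt n},\frac u{\sqrt n}\Big)\Big|^2\le1-\frac{c|\alpha|^2}{n}+\frac{C|u|^2}{n}$$
for a constant $c>0$. The integrand is thus bounded by $\exp(-c|\alpha|^2/2+C|u|^2/2)$.

By dominated convergence, (13) converges to the Gaussian density at the limit of $\hat w$, multiplied by the Gaussian conditional characteristic function at $u$. That density is positive. Dividing by the case $u=0$ proves (a).

For (b), $\sqrt n(Z_1-P_X)$ is tight. Suppose that the state deviations up to time $t$ are uniformly tight. When they are bounded by $\beta$, the Gaussian laws in (a) have uniformly bounded means and covariances. Hence $\sqrt n(M_t-\mu_t(Z))$ and $\sqrt n(Z_{t+1}-\nu_{t+1}(Z))$ are uniformly tight. Induction completes the proof. ∎

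## Appendix D: Proof of Lemma 4

Divide the evolution into $2T$ steps, which alternately draw states and actions. Let $\Lambda_j$ be the empirical law of (role, local history) after $j$ steps. Thus $\Lambda_0$ is deterministic.

Let $\Pi_j$ be the one-step kernel in force at step $j$. It is determined by the mean-fields already observed. Let $\Pi_j^*$ be the corresponding kernel of the design. The frozen law is $\Lambda_j^\circ=\Lambda_0\Pi_1\cdots\Pi_j$. With $\eta_j=\Lambda_j-\Lambda_{j-1}\Pi_j$,
$$\Lambda_j-\Lambda_j^\circ=\sum_{r\le j}\eta_r\Pi_{r+1}\cdots\Pi_j.\tag{14}$$
Given the past, $\eta_j$ is an average of $n$ independent, bounded, centered vectors. All moments of $\sqrt n\,\eta_j$ are therefore bounded. The event $\Omega_n=\{\max_j|\eta_j|\le p_0\}$ fails with probability smaller than any power of $1/n$.

On $\Omega_n$, we claim that (6) is a distribution at every time, for large $n$. Suppose that all kernels used before the action at time $t$ are within $O(p_{t-1})$ of those of the design. Then $Z_t-z_t^*$, $\mu_t^0-m_t^*$ and each $Z_s-\nu_s$ are $O(p_{t-1})$. Since $m_t^*v_t=0$,
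$$\Delta_t=O(p_{t-1})=o(p_t).$$
Moreover, $\nu_t(x)\ge p$ and $\Delta_t\in\mathcal E_t^0$. So (6) is a distribution on active pairs. The next action kernel and the next transition kernel are within $O(p_t)$ of those of the design. This proves the claim by induction.

We have $(\nu_t\otimes\pi_t^*)v_t=0$ and $\Delta_tv_t=\Delta_t$. Hence $\mu_tv_t=(1-p_t)\mu_t^0v_t+\Delta_t$ on $\Omega_n$. Substituting (5),
$$e_t=(M_t-\mu_t)v_t-\sum_{s\le t}(Z_s-\nu_s)a_{t,s}=(\Lambda_{2t}-\Lambda_{2t}^\circ)f_t,$$
where $f_t=v_t(X_t,U_t)-\sum_{s\le t}a_{t,s}(X_s)$. By (14), $\sqrt n\,e_t$ is bounded in $L^4$. The complement of $\Omega_n$ is negligible because $e_t$ is bounded.

Replace the kernels in (14) by $\Pi^*$. On $\Omega_n$, the error is $O(p_T\max_j|\eta_j|)$, which is $o(n^{-1/2})$ in $L^2$. The resulting expression for $e_t$ is a sum of martingale differences. Their conditional covariances, multiplied by $n$, converge boundedly to the covariances of the successive martingale increments of $f_t$ under the design, starting from $\mathbb E[f_t|\theta]$. Therefore
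$$\mathbb E\,nQ_t(e_t)\to\mathbb E\,Q_t\big(f_t-\mathbb E[f_t|\theta]\big)=k_t(\mathsf D).$$
The strategy uses only active pairs, so Lemma 1(b) completes the proof. ∎

## Appendix E: Proof of Theorem 3

The quantities $\tilde k_t$ depend continuously on $\Gamma$ and on the matrices $\mathbb E[\Phi\chi_s]$, because the observation noise is nondegenerate. Together with $\mathbb E\Phi$, these statistics range over a compact set, as in Step 2. Hence the minimum is attained.

*Lower bound.* Fix an observation path $y$. Let $\mathbb P^y$ be the law of the system with control laws frozen at $y$ and with the true coupled dynamics. Define its deterministic flow by running the same policies with kernels $P_s(\cdot|\cdot,\cdot,\nu_s)$, where $\nu_s$ is the average state law of that flow. Let $\mu_s$ be its average state-action law. Then $\nu_s$ depends only on $y_{1:s-1}$, and $\mu_s$ only on $y_{1:s}$.

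We first obtain a central limit theorem under $\mathbb P^y$. Each frozen policy is a mixture over the finite set of deterministic local policies. Let each controller draw from its mixture, independently, at the start. The empirical law of (deterministic policy, history) then lies in a fixed finite-dimensional space. It evolves by
$$\Lambda_j=\Lambda_{j-1}\Pi_j(Z)+\eta_j,$$
where $\Pi_j(Z)$ is a smooth function of the current mean-field.

Take any subsequence along which the mean of $\Lambda_0$ and the covariance of $\sqrt n\Lambda_0$ converge. Apply the central limit theorem for bounded independent vectors to $\Lambda_0$, and conditionally to each $\eta_j$. Expand $\Pi_j(Z)$ to first order around $\nu$.

The propagated noise terms give $G^0$, with one role for each controller. Differentiating the transition at time $s$ multiplies the path law by the score, which gives the term $\zeta_s\cdot\mathbb E[f\chi_s]$. Thus the scaled deviations from the flow are asymptotically the Gaussian family (7), with its coefficients evaluated along that flow. The subsequence was arbitrary, so this approximation is uniform over frozen policies.

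In the original system, the law of $(X_{1:t+1},U_{1:t})$ given $Y_{1:t}=y_{1:t}$ is $\mathbb P^y$ reweighted by
$$\prod_{s\le t}\exp\Big(-\tfrac12\big|\sqrt n(y_s-\nu_sB_s)-\sqrt n(Z_s-\nu_s)B_s\big|^2\Big).$$
Suppose that the innovations $\sqrt n(y_s-\nu_sB_s)$ are bounded by $\beta$. The weight is then a bounded Lipschitz function of the deviations, and its expectation is bounded away from zero. The conditional law is therefore uniformly close to the corresponding Gaussian conditional law. In particular, $\sqrt n(Z_{t+1}-\nu_{t+1})$ is tight, and so is the next innovation. Induction gives both parts of Lemma 2 with $Y$ as the observation.

Now follow the proof of Lemma 3. Lemma 1(a) and tightness imply $\mu_t\to m_t^*$, so the frozen designs are asymptotically admissible. Also,
$$e_t=(M_t-\mu_t)v_t-(Z_t-\nu_t)K_t+\text{a function of }Y_{1:t}.$$
Anderson's inequality and compactness give the lower bound with $\tilde k_t$ in place of $k_t$.

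*Upper bound.* Fix a minimizing design, and write $\mathbb E[\varepsilon_t|\hat Y_{1:t}]=\sum_{s\le t}\hat Y_s\,\tilde a_{t,s}$. Let $\nu_t$ and $\mu_t^0$ now refer to the deterministic flow under the control laws applied so far. They are computable from $Y_{1:t}$. Use (6) with
$$\Delta_t=(\nu_t-z_t^*)K_t-(1-p_t)\mu_t^0v_t-\sum_{s\le t}(Y_s-\nu_sB_s)\tilde a_{t,s}.$$

Add the conditions $|N_t|\le n^{0.1}$ to the event $\Omega_n$ of Appendix D. Let $\Lambda^\circ_j$ be the law of (role, history) along the flow. Then
$$\Lambda_j-\Lambda_j^\circ=(\Lambda_{j-1}-\Lambda_{j-1}^\circ)\Pi_j(\nu)+\Lambda_{j-1}\big(\Pi_j(Z)-\Pi_j(\nu)\big)+\eta_j.\tag{15}$$
Thus $|\Lambda_j-\Lambda_j^\circ|\le C\max_r|\eta_r|$. The induction in Appendix D again shows that (6) is a distribution on $\Omega_n$. On that event,
$$e_t=(M_t-\mu_t)v_t-(Z_t-\nu_t)K_t-\sum_{s\le t}\big((Z_s-\nu_s)B_s+n^{-1/2}N_s\big)\tilde a_{t,s}.$$
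In particular, $\sqrt n\,e_t$ is bounded in $L^4$.

Linearize (15) at the design. On $\Omega_n$, the error is $O(p_T\max_r|\eta_r|)$. The linearized recursion is the one that defines (7), and the scaled covariances of the $\eta_j$ converge as in Appendix D. Hence $\mathbb E\,nQ_t(e_t)\to\tilde k_t(\mathsf D)$. Lemma 1(b) and the centralized expansion in Theorem 2 complete the proof. ∎
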